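\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{Higher Order Stein Identities for Score Functions:\\ A One-Step Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score function tensors turn cross-moments with a label into expected derivatives of the label function. This is the main theorem of Janzamin, Sedghi and Anandkumar (2014), who prove it by lowering the order of the score one step at a time. We give a proof with a single step, for all orders, dimensions and supports. Along any fixed direction, the difference of the two integrands is the derivative of one scalar function, and the hypothesis of the theorem makes this function vanish at the boundary. The proof needs no tensor transpositions and no intermediate expectations. We show that these expectations, on which stepwise proofs rely, can fail to exist under the hypotheses of the theorem.
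\end{abstract}

\section{Introduction}

Many spectral algorithms for supervised learning begin by correlating the label with a tensor built from the input distribution. For an input $x$ with density $p$, \citet{JSA} introduced the score tensors $\Sc_m(x)$ for this purpose. Their main theorem says that, for a label function $G$ satisfying a boundary condition,
\begin{equation}\label{eq:main}
\E[G(x)\otimes\Sc_m(x)]=\E[\nabla^{(m)}G(x)].
\end{equation}
The identity has since been used for index models with non-Gaussian inputs \citep{YBL,NK} and for low-rank tensor estimation \citep{HZC}.

The proofs known to us move the $m$ derivatives from $p$ to $G$ one at a time. Each move is a separate integration by parts on $\R^d$, and each of the first $m-1$ moves produces a new expectation whose existence has to be assumed. Can all the derivatives be moved at once? Do the two expectations in \eqref{eq:main} suffice? The answer to both questions is yes.

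\subsection{Summary of Results}

We prove Theorem~6 of \citet{JSA}, restated here as Theorem~\ref{thm:main}, from one telescoping sum. The complete proof is Appendix~\ref{app:main}. It starts from the recursive definition of the scores and uses no lemma of that paper.

\paragraph{Contrasting with the original proof:}
The original argument applies a first order Stein lemma $m$ times. It also needs a tensor product rule, with permutations to keep track of the modes. Our argument differentiates one scalar function once and integrates it once. The integration is the same as the one needed for the first order lemma alone, so the general case costs only one line of algebra and a comparison of coefficients more than the case $m=1$.

\paragraph{Contrasting with repeated integration by parts:}
The shortest alternative we know is to write $p\,\Sc_m=(-1)^m\nabla^{(m)}p$ and integrate by parts $m$ times, coordinate by coordinate. Like the original proof, it passes through the expectations
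\begin{equation}\label{eq:mid}
\E[\nabla^{(i)}G(x)\otimes\Sc_{m-i}(x)],\qquad 0<i<m.
\end{equation}
It is a correct and short argument when these exist, but the theorem does not assume that they do. Proposition~\ref{prop:mid} gives a smooth example, with $m=3$ and in any dimension, that meets all the hypotheses while none of the entries in \eqref{eq:mid} exists. As they stand, the stepwise arguments therefore prove a weaker statement. Our proof never forms these expectations.

\paragraph{Extension to the parametric setting:}
\citet[Theorem~7]{JSA} also state, without proof, a version with derivatives in a model parameter. Its hypothesis is insufficient for $m=2$. We give a counterexample, and a corrected statement that follows from the same telescoping sum.

\subsection{Related Work}

The ingredients of our proof are classical. What we contribute is their combination into a proof of \eqref{eq:main}, together with the two examples.

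\paragraph{Lagrange's identity:}
The telescoping sum is Lagrange's identity for the operator $d^m/dt^m$ and its adjoint. The function we call $W$ is known as the bilinear concomitant \citep[Chapter~3]{CL}. Recovering a symmetric tensor from its values $T(v,\dots,v)$ is the usual polarization principle.

\paragraph{First order identities:}
Proving a multivariate Stein identity on lines and then applying Fubini's theorem goes back at least to \citet{Stein81}. \citet{SDHR} treat general densities on the line. \citet{MRRS} base the multivariate theory on the directional operators $\phi\mapsto\partial_v(p\phi)/p$. In their language, we apply one such operator to the test function $W/p$. \citet{Liu} derives $\int\nabla f=0$ from translation invariance when both $f$ and $\nabla f$ are integrable. That route is not available here, since $W$ is not assumed integrable.

\paragraph{Higher order identities:}
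The closest works are \citet{JSA} and \citet{HZC}, who repeat the recursive proof for $m=3$. In one dimension, \citet[equations (3.2)--(3.3)]{APP} record a related identity for the Pearson family. It is obtained by repeated integration by parts from two finite expectations and a list of boundary limits, and they go on to remove the boundary limits for that family.

\section{Problem Formulation}\label{sec:setup}

Let $x\in\R^d$ have density $p$, with open support $\Omega=\{p>0\}$. No other property of $\Omega$ is required. The score functions are defined on $\Omega$ by
\begin{equation}\label{eq:rec}
\Sc_0=1,\qquad \Sc_k=-\Sc_{k-1}\otimes\nabla\log p-\nabla\Sc_{k-1}.
\end{equation}
The label function $G$ takes values in $\bigotimes^r\R^{d_y}$. A function on $\Omega$ \emph{vanishes at the boundary} if it tends to zero as $x\in\Omega$ approaches a point of $\partial\Omega$ and as $\|x\|\to\infty$. We fix $m\ge1$ and make three assumptions.

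\paragraph{(A1) The derivatives exist:}
$p$ and $G$ are $m$ times differentiable on $\Omega$. The $m$-th derivatives need not be continuous.

\paragraph{(A2) Boundary condition:}
For $0\le i\le m-1$, each entry of $p\,\nabla^{(i)}G\otimes\Sc_{m-1-i}$ vanishes at the boundary.

\paragraph{(A3) The two sides exist:}
Each entry of $G\otimes\Sc_m$ and of $\nabla^{(m)}G$ is absolutely integrable against $p$.

\medskip\noindent
Assumption (A2) is the regularity condition of \citet[Theorem~6]{JSA}. Assumptions (A1) and (A3) only say that the objects in \eqref{eq:main} are defined.\footnote{One may also let $\Omega$ be a larger open set, inside which $p$ vanishes on a null set, and read $p\,\Sc_k$ as $(-1)^k\nabla^{(k)}p$ there. The proof is unchanged, since it never divides by $p$.}

\section{One Derivative Yields the Identity: Informal Results}

Take $d=1$, $m=3$ and a scalar label function $g$. Then $p\,\Sc_3=-p'''$, and the difference of the two integrands in \eqref{eq:main} is
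\[
g'''p+gp'''=\bigl(g''p-g'p'+gp''\bigr)'.
\]
Up to sign, the three terms in parentheses are the three quantities in (A2), so the integral is zero. The products $g''p'$ and $g'p''$ cancel pointwise, before anything is integrated.

\paragraph{Why we use a single direction:}
For a mixed partial derivative, the same cancellation produces a divergence, such as
\[
p\,\partial_1\partial_2g-g\,\partial_1\partial_2p=\partial_1(p\,\partial_2g)-\partial_2(g\,\partial_1p).
\]
This is not enough. The planar field $x/(1+\|x\|^2)$ vanishes at infinity and has an integrable divergence, yet that divergence has integral $2\pi$. We therefore take all $m$ derivatives in one direction $v$. The one-dimensional computation then applies on every line parallel to $v$, and varying $v$ recovers the mixed entries.

\section{Formal Statement of the Results}

\subsection{Notation and preliminaries}

The gradient of a tensor-valued function appends one mode in the last position. For $T\in\bigotimes^m\R^d$ we write
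\[
T(v,\dots,v)=\sum_{j_1,\dots,j_m}T_{j_1\dots j_m}\,v_{j_1}\cdots v_{j_m}.
\]
Besides Fubini's theorem, we use two facts of calculus. First, the $m$-th derivative of an $m$ times differentiable function is symmetric \citep[(8.12.4)]{Dieudonne}. Second, if $w$ is differentiable at every point of $[a,b]$ and $w'$ is integrable, then $\int_a^b w'=w(b)-w(a)$ \citep[Theorem~7.21]{Rudin}. For $C^m$ functions $p$ and $G$, the elementary versions of both facts suffice.

\subsection{Higher order Stein identity}

\begin{theorem}[\citealp{JSA}, Theorem 6]\label{thm:main}
Under (A1)--(A3),
\[
\E[G(x)\otimes\Sc_m(x)]=\E[\nabla^{(m)}G(x)].
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The next result serves only for the comparison with earlier proofs, and is proved in Appendix~\ref{app:mid}.

\begin{proposition}[Intermediate expectations need not exist]\label{prop:mid}
For every $d\ge1$ there are a smooth positive density $p$ and a smooth scalar function $G$ on $\R^d$ that satisfy (A1)--(A3) with $m=3$, and for which no entry of $\nabla G\otimes\Sc_2$ or of $\nabla^{(2)}G\otimes\Sc_1$ is integrable against $p$.
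\end{proposition}

\subsection{Parametric higher order Stein identity}

For a family $p(x;\theta)$, define $\Sc_k(x;\theta)$ by \eqref{eq:rec} with $\nabla_\theta$ in place of $\nabla$. Theorem~7 of \citet{JSA} asserts the analogue of \eqref{eq:main} when the mean of $G(x;\theta)$ is locally constant in $\theta$ and can be differentiated under the integral. These conditions hold for $x\sim\mathcal N(\theta,1)$ and $G=\theta(x-\theta)$. However, $\Sc_2=(x-\theta)^2-1$ in this case, so
\[
\E[G\,\Sc_2]=0\ne-2=\E[\partial_\theta^2G].
\]
The remedy is to impose the first order condition of \citet{LS} on all $m$ products, as (A2) does.

\begin{proposition}[Corrected parametric identity]\label{prop:par}
Let $p(x;\theta)>0$ be densities with respect to a fixed measure $\mu$, and let $p$ and $G$ be $m$ times differentiable in $\theta$ near $\theta_0$. Suppose that, for $0\le i\le m-1$, each entry of $\int p\,\nabla_\theta^{(i)}G\otimes\Sc_{m-1-i}\,d\mu$ is finite and constant near $\theta_0$, and can be differentiated under the integral at $\theta_0$. Then $\E[G\otimes\Sc_m]=\E[\nabla_\theta^{(m)}G]$ at $\theta_0$, provided both sides exist.
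\end{proposition}

The proof is in Appendix~\ref{app:par}.

\appendix
\section{Proofs of the Results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Multiplying \eqref{eq:rec} by $p$ gives $p\,\Sc_k=-\nabla(p\,\Sc_{k-1})$, and hence $p\,\Sc_k=(-1)^k\nabla^{(k)}p$. Fix an entry $g$ of $G$ and a unit vector $v$. Let $D$ be the derivative in direction $v$, and put
\[
W=\sum_{i=0}^{m-1}D^ig\cdot(-D)^{m-1-i}p .
\]
By the product rule, $DW$ telescopes:
\begin{equation}\label{eq:tel}
DW=p\,D^mg-g\,(-D)^mp=p\,\bigl(\nabla^{(m)}g-g\,\Sc_m\bigr)(v,\dots,v).
\end{equation}
The function $W$ vanishes at the boundary by (A2), and $DW$ is integrable on $\Omega$ by (A3).

A line parallel to $v$ meets $\Omega$ in at most countably many disjoint open intervals, and $W$ tends to zero at both ends of each. For almost every such line $DW$ is integrable along the line, so its integral over each interval is zero. Fubini's theorem gives $\int_\Omega DW=0$. By \eqref{eq:tel}, this says that
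\[
T(v,\dots,v)=0,\qquad\text{where } T=\E\bigl[\nabla^{(m)}g-g\,\Sc_m\bigr].
\]
Since $v$ was an arbitrary unit vector, the homogeneous polynomial $v\mapsto T(v,\dots,v)$ is zero. The tensor $T$ is symmetric, so each of its entries is a positive multiple of a coefficient of this polynomial. Hence $T=0$. \qed

\subsection{Proof of Proposition~\ref{prop:mid}}\label{app:mid}

We use two functions of one variable, arranged so that each has a double zero wherever the other has a rounded corner.

\paragraph{The two functions:}
Choose a smooth $h$ with $h(t)=|t|$ for $|t|\ge1$ and $0\le h\le1$ on $[-1,1]$. For $k\in\mathbb Z$ let $\epsilon_k=2^{-|k|-3}$, and define
\[
P\bigl(k+\tfrac12+t\bigr)=\tfrac14+t^2-\epsilon_k\,h(t/\epsilon_k)\quad\text{for }|t|\le\tfrac12,
\qquad Q(s)=P\bigl(s+\tfrac12\bigr).
\]
The function $P$ is smooth, bounded and nonnegative. It equals $\operatorname{dist}(s,\mathbb Z)^2$ outside the windows $|s-k-\frac12|\le\epsilon_k$.

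On the $k$-th window we have $|P^{(j)}|\le C\epsilon_k^{1-j}$ for $1\le j\le3$. There $Q(s)=(s-k-\frac12)^2$, so $|Q^{(i)}|\le2\epsilon_k^{2-i}$ for $i\le2$ and $Q'''=0$. On the windows $|s-k|\le\epsilon_k$, the same bounds hold with $P$ and $Q$ exchanged. Outside both families of windows, the derivatives up to order two are bounded and the third derivatives vanish. This gives the following properties.
\begin{enumerate}
\item[(i)] For $i+j\le3$, the product $Q^{(i)}P^{(j)}$ is bounded and $Q^{(i)}(s)=O(4^{|s|})$.
\item[(ii)] $QP'''$ and $Q'''P$ vanish outside a set of finite length.
\item[(iii)] $|Q'P''|\ge\frac12$ and $|Q''P'|\ge\frac12$ on each interval $[k+\frac18,k+\frac38]$, where $P=(s-k)^2$ and $Q=(s-k-\frac12)^2$.
\end{enumerate}

\paragraph{The example:}
Let $s=x_1+\dots+x_d$ and $a(x)=(1+\|x\|^2)^{-(d+1)/2}$. With a normalizing constant $c>0$, set
\[
G(x)=s\,Q(s),\qquad p(x)=c\,\bigl(a(x)P(s)+e^{-\|x\|^2}\bigr).
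\]
Then $\Omega=\R^d$ and (A1) holds. The partial derivatives of $a$ of orders one to three are $O\bigl(a/(1+\|x\|)\bigr)$. By Leibniz's rule and (i), for $i+j\le3$ every entry of $\nabla^{(i)}G\otimes\nabla^{(j)}p=(-1)^jp\,\nabla^{(i)}G\otimes\Sc_j$ equals
\begin{equation}\label{eq:entry}
c\,s\,a(x)\,Q^{(i)}(s)P^{(j)}(s)+O(a(x)).
\end{equation}
This tends to zero as $\|x\|\to\infty$, so the case $i+j=2$ gives (A2).

The function $a$ is integrable, and its integral over a level set of $s$ is a constant multiple of $1/(d+s^2)$. Hence \eqref{eq:entry} is integrable if and only if
\[
\int_\R\frac{|s|}{d+s^2}\,\bigl|Q^{(i)}(s)P^{(j)}(s)\bigr|\,ds<\infty .
\]
For $(i,j)=(0,3)$ and $(3,0)$ the integral is finite by (i) and (ii), which gives (A3). For $(i,j)=(1,2)$ and $(2,1)$ it is infinite by (iii). \qed

\subsection{Proof of Proposition~\ref{prop:par}}\label{app:par}

Define $W$ as in Appendix~\ref{app:main}, with $D$ now the derivative in $\theta$ along $v$. Identity \eqref{eq:tel} is unchanged. The hypothesis gives $\int DW\,d\mu=D\int W\,d\mu=0$ at $\theta_0$. So the symmetric tensor $T=\E[\nabla_\theta^{(m)}g-g\,\Sc_m]$ satisfies $T(v,\dots,v)=0$ for all $v$, and $T=0$ as before. \qed

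\begin{thebibliography}{99}

\bibitem[Afendras et~al.(2011)]{APP}
G.~Afendras, N.~Papadatos and V.~Papathanasiou.
An extended Stein-type covariance identity for the Pearson family with applications to lower variance bounds.
\emph{Bernoulli}, 17(2):507--529, 2011.

\bibitem[Coddington and Levinson(1955)]{CL}
E.~A. Coddington and N.~Levinson.
\emph{Theory of Ordinary Differential Equations}. McGraw-Hill, 1955.

\bibitem[Dieudonn\'e(1960)]{Dieudonne}
J.~Dieudonn\'e.
\emph{Foundations of Modern Analysis}. Academic Press, 1960.

\bibitem[Hao et~al.(2018)]{HZC}
B.~Hao, A.~Zhang and G.~Cheng.
Sparse and low-rank tensor estimation via cubic sketchings.
arXiv:1801.09326, 2018.

\bibitem[Janzamin et~al.(2014)]{JSA}
M.~Janzamin, H.~Sedghi and A.~Anandkumar.
Score function features for discriminative learning: matrix and tensor framework.
arXiv:1412.2863, 2014.

\bibitem[Ley and Swan(2013)]{LS}
C.~Ley and Y.~Swan.
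Parametric Stein operators and variance bounds.
arXiv:1305.5067, 2013.

\bibitem[Liu(2026)]{Liu}
Q.~Liu.
Integration by parts on $\R^d$ and Stein's identity.
Online notes, University of Texas at Austin, February 2026.

\bibitem[Mijoule et~al.(2023)]{MRRS}
G.~Mijoule, M.~Rai\v{c}, G.~Reinert and Y.~Swan.
Stein's density method for multivariate continuous distributions.
\emph{Electronic Journal of Probability}, 28(59):1--40, 2023.

\bibitem[Na and Kolar(2018)]{NK}
S.~Na and M.~Kolar.
High-dimensional index volatility models via Stein's identity.
arXiv:1811.10790, 2018.

\bibitem[Rudin(1987)]{Rudin}
W.~Rudin.
\emph{Real and Complex Analysis}. Third edition, McGraw-Hill, 1987.

\bibitem[Stein(1981)]{Stein81}
C.~Stein.
Estimation of the mean of a multivariate normal distribution.
\emph{Annals of Statistics}, 9(6):1135--1151, 1981.

\bibitem[Stein et~al.(2004)]{SDHR}
C.~Stein, P.~Diaconis, S.~Holmes and G.~Reinert.
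Use of exchangeable pairs in the analysis of simulations.
In \emph{Stein's Method: Expository Lectures and Applications}, IMS Lecture Notes--Monograph Series 46, 2004.

\bibitem[Yang et~al.(2017)]{YBL}
Z.~Yang, K.~Balasubramanian and H.~Liu.
On Stein's identity and near-optimal estimation in high-dimensional index models.
arXiv:1709.08795, 2017.

\end{thebibliography}
\end{document}
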